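\documentclass[conference,10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{objective}{Objective}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Deadband PI Control Can Leave Exponentially Large Circulating Currents in Multi-Terminal HVDC Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The deadband PI controller of Andreasson and Li returns the voltages of a multi-terminal HVDC grid to their operating range without communication. For small loads and vanishing line resistances it also shares the current optimally. We show that the restriction to small loads is sharp once the load changes repeatedly. We use the linear resistive model with $n$ identical terminals, droop gain $k_P$ and voltage range $\pm\Delta$. The loads are bounded by $M$, and each load step settles before the next. If $M\le k_P\Delta$, no stationary converter current exceeds $M$. If $M>k_P\Delta$, then on a chain with small, geometrically decreasing resistances, a finite sequence of steps that ends at zero load leaves a permanent current arbitrarily close to $(2^{n-1}-1)(M-k_P\Delta)/n$. This holds for all gains and capacitances. The base $2$ is exact among grids with widely separated resistances. We also prove an upper bound of order $n^{(1/2+o(1))n}$ for all grids, and show that this order is attained if lines may be switched between the steps.
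\end{abstract}

\section{Introduction}
The converters of a multi-terminal high-voltage direct current (MTDC) grid have two tasks. They must hold the terminal voltages in a safe range, and they should divide the balancing current fairly. The voltage dynamics are fast, so it is attractive to do both from local measurements.

Droop control shares the current only approximately and leaves a static voltage error \cite{ifac}. Distributed controllers improve on this by exchanging messages, see \cite{distributed} and, for recent work with voltage limits, \cite{skaga}. Andreasson and Li \cite{source} proposed a local alternative: droop control, plus an integrator that runs only while the voltage is out of range. They proved that a common voltage range is restored for every constant load and all positive gains \cite[Theorem~6]{source}. They also proved optimal current sharing for sufficiently small loads as the resistances vanish \cite[Lemma~7]{source}. Their simulation shows that sharing can be lost for a larger load, but the loss is not bounded. In the different setting of load aggregation, PI control with or without a deadband is known not to guarantee predictability and fairness \cite{difonzo}. We know of no earlier bound on the currents that the controller of \cite{source} can accumulate under repeated load changes.

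One might expect these currents to be moderate. The controller interpolates between droop control and PI control, and under either of these no stationary current exceeds the largest load. In this paper we show that the interpolation can be exponentially worse. We consider identical terminals with a symmetric range, and bounded load steps that are allowed to settle.
\begin{itemize}
\item As soon as the load bound is large enough to activate an integrator, currents of order $2^n/n$ can be left circulating in an unloaded chain with suitable, arbitrarily small resistances (Theorem~\ref{th:chain}). No tuning of the integral gain prevents this. On the same chain, independent uniformly distributed loads reach such currents almost surely (Corollary~\ref{cor:random}).
\item The base $2$ cannot be improved on any topology whose resistances are widely separated (Theorem~\ref{th:graded}). Exponential growth on a fixed grid requires an exponential spread of resistances (Lemma~\ref{lem:spread}).
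\item If lines may be switched, without voltage violations, between the steps, the worst case is $n^{(1/2+o(1))n}$ (Theorem~\ref{th:switch}). If the ranges differ slightly, there is no bound independent of the resistances, even for two terminals (Lemma~\ref{lem:offset}).
\end{itemize}

The closest mathematical results are the perceptron cycling theorem \cite{block}, its quantitative versions \cite{amaldi,harks}, and the boundedness of products of affine projections \cite{meshulam}. Our general upper bound reduces the closed loop to a continuous-time statement of this kind. The matching lower bound uses the matrices of Alon and V\~u \cite{alonvu}. The lower bound for a fixed grid needs a different construction, since there the directions in which the integrators move are dictated by the voltages.

Section~\ref{sec:model} sets up the problem and Section~\ref{sec:small} treats the benign cases. Section~\ref{sec:chain} contains the main construction. Sections~\ref{sec:fixed}--\ref{sec:offset} deal with upper bounds, switching and unequal ranges, and Section~\ref{sec:disc} concludes.

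\section{Model and problem setup}
\label{sec:model}
\subsection{Notation}
A grid is a connected graph on $\cV=\{1,\dots,n\}$, $n\ge2$, with positive line resistances. Its conductance Laplacian $\cL$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. For $S\subseteq\cV$, let $\one_S$ be the indicator vector and $b(S)=\sum_{i\in S}b_i$. We write $\one=\one_\cV$ and $e_i=\one_{\{i\}}$. The orthogonal projection onto $\one^\perp$ is $\Pi$, and $\|\cdot\|$ is the Euclidean norm.

\subsection{Model}
We use the model and controller of \cite{source}, with voltages measured from their nominal value.
\begin{assumption}
All terminals have capacitance $c>0$ and gains $k_P,k_I>0$. Except in Section~\ref{sec:offset}, all have the operating range $[-\Delta,\Delta]$, where $\Delta>0$.
\end{assumption}
With load $I$ and controlled current $u$, the closed loop is
\begin{equation}
\label{eq:loop}
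\begin{aligned}
c\dot V&=-\cL V+I+u, & u&=-k_PV-x,\\
\dot x&=k_Iw, & w_i&=[V_i-\Delta]^+-[-\Delta-V_i]^+.
\end{aligned}
\end{equation}
In the notation of \cite{source}, $x=K^Iz$. Put $A=\cL+k_P\,\mathrm{Id}$. For every vector $b$,
\begin{equation}
\label{eq:inv}
\Big\|A^{-1}b-\frac{b(\cV)}{nk_P}\one\Big\|\le\frac{\|b\|}{\lambda_2}.
\end{equation}
For equal costs, the two objectives of \cite{source} read as follows.
\begin{objective}
\label{obj:v}
Asymptotically, $\|V\|_\infty\le\Delta$.
\end{objective}
\begin{objective}
\label{obj:u}
Asymptotically, $u=-(I(\cV)/n)\one$.
\end{objective}

A \emph{rest state} is a triple $(V,x,I)$ with $\|V\|_\infty\le\Delta$ and $AV=I-x$. Fix a load bound $M>0$. A \emph{step} starts at a rest state, replaces the load by another with $\|I\|_\infty\le M$, and lets the system converge. A \emph{history} is a finite sequence of steps starting from $(0,0,0)$. We study
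\[
\Gamma(\cL)=\sup\{\|u\|_\infty \text{ at the end of a history}\}.
\]
Objective~\ref{obj:u} would imply $\Gamma(\cL)\le M$. The next lemma shows that steps are well defined. Its proof is the standard argument for damped gradient systems \cite{alvarez}.

\begin{lemma}
\label{lem:settle}
For constant $I$, every solution of \eqref{eq:loop} converges to a rest state, which depends continuously on $V(0)$, $x(0)$ and $I$. The energy $E=c\|\dot V\|^2+k_I\|w\|^2$ satisfies $\dot E\le-2k_P\|\dot V\|^2$.
\end{lemma}
\begin{remark}
By this continuity, the waiting times between the steps in our lower bounds can be taken finite.
\end{remark}
\begin{proof}
Differentiating \eqref{eq:loop} gives $c\ddot V+A\dot V+k_Iw=0$, an equation that does not involve $I$. Hence $\dot E=-2\dot V^TA\dot V$. For $\|V^*\|_\infty\le\Delta$ put $v=V-V^*$ and
\[
G=\tfrac12v^TAv+c\,v^T\dot V+(c/k_P)E.
\]
Then $G$ dominates a positive multiple of $\|v\|^2+\|\dot V\|^2$, and $\dot G\le-k_Iv^Tw\le0$. So every equilibrium $(V,\dot V)=(V^*,0)$ is Lyapunov stable.

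For $V^*=0$ we have $v^Tw\ge\Delta\|w\|_1$, so $w$ is integrable and $x$ converges. As $A$ is positive definite, $V$ converges too, and its limit has $w=0$. A solution that starts near a given one comes near the limit of the latter, and stays there by stability. Since $x=I-AV-c\dot V$, this proves continuity.
\end{proof}

\section{Droop control, PI control and small loads}
\label{sec:small}
Droop control is \eqref{eq:loop} with $x\equiv0$, and PI control is \eqref{eq:loop} with $\Delta=0$. Neither amplifies the load at equilibrium.

\begin{lemma}
\label{lem:small}
Under droop control or PI control, every equilibrium has $\|u\|_\infty\le\|I\|_\infty$. If $M\le k_P\Delta$, the deadband controller coincides with droop control along every history, so $\Gamma(\cL)\le M$ for every grid.
\end{lemma}
\begin{proof}
An equilibrium under PI control has $V=0$ and $u=-I$. At a terminal $i$ of maximal voltage, $(\cL V)_i\ge0$. Under droop control this gives $c\dot V_i\le I_i-k_PV_i$, and the reverse inequality holds at a minimum. Hence $k_P\|V\|_\infty\le\|I\|_\infty$ at equilibrium, and the cube $\|V\|_\infty\le M/k_P$ is invariant. If $M\le k_P\Delta$, then $w=0$ on this cube.
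\end{proof}

\section{Deadband PI control on a chain}
\label{sec:chain}
We now let the load bound exceed this threshold by any amount, and write $D=M-k_P\Delta$.

\begin{theorem}
\label{th:chain}
Let $D>0$ and $\eta>0$. Consider the chain in which the line from $k-1$ to $k$ has resistance $\epsilon^{2k-2}$, $k=2,\dots,n$. For all sufficiently small $\epsilon>0$, some history ends with $I=0$, $\|V\|<\eta$ and
\begin{equation}
\label{eq:main}
|u_n|>\frac{2^{n-1}-1}{n}\,D-\eta .
\end{equation}
\end{theorem}
\begin{remark}
In this final state Objective~\ref{obj:v} holds, the integrators are idle, and Objective~\ref{obj:u} asks for $u=0$. For $n=12$ and $M=2k_P\Delta$, the theorem gives a permanent current above $85M$.
\end{remark}

A group of terminals that exports current through a comparatively weak line sits at a higher voltage than its neighbours. A small step can therefore push this group alone over the limit, so that only its integrators move. We make this precise in two lemmas, and then nest such moves like the digits of a binary counter.

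\subsection{A small step at the voltage limit}
\begin{lemma}
\label{lem:step}
There are $K\ge1$ and $h_0>0$, depending only on $n,c,k_P,k_I,\Delta$, with the following property. Let $0<h\le h_0$ and $1/\lambda_2\le h_0$. At a rest state with $V\ge0$ and $\max_iV_i=\Delta$, add $h\one$ to the load. Then $\|V(t)-V(0)\|\le Kh$ for all $t$. The change $\xi=x(\infty)-x(0)$ satisfies $\xi\ge0$ and $h\le\xi(\cV)\le Kh$. Moreover, for all $i,j$ and $T>0$,
\begin{equation}
\label{eq:equal}
|\xi_i-\xi_j|\le KT\Big(|V_i(0)-V_j(0)|+\frac h{\lambda_2}\Big)+\frac{Kh}{\sqrt T}.
\end{equation}
\end{lemma}
\begin{proof}
Implied constants depend only on the listed parameters. Let $\tau\le\infty$ be the first time at which a voltage reaches $-\Delta$. Before $\tau$ we have $w\ge0$, so $x$ is nondecreasing.

Fix $s<\tau$. Put $\omega=\sqrt{E(s)}$ and $X(t)=\one^T(x(t)-x(s))$ for $s\le t<\tau$. By Lemma~\ref{lem:settle}, $\dot V(t)$ and $w(t)$ are $O(\omega)$. From \eqref{eq:loop},
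\begin{equation}
\label{eq:diff}
A(V(t)-V(s))=x(s)-x(t)+c\dot V(s)-c\dot V(t),
\end{equation}
so \eqref{eq:inv} gives
\[
V_i(t)-V_i(s)=-\frac{X(t)}{nk_P}+O\Big(\omega+\frac{X(t)}{\lambda_2}\Big).
\]
If $w_i(t)>0$, the left side is at least $-w_i(s)=-O(\omega)$. For small $h_0$ this forces $X(t)=O(\omega)$. Since $X$ grows only at such times,
\begin{equation}
\label{eq:tail}
\|x(t)-x(s)\|_1=O\big(\sqrt{E(s)}\big),\qquad s\le t<\tau.
\end{equation}
Just after the step, $E(0)=nh^2/c$. So \eqref{eq:diff} and \eqref{eq:tail} with $s=0$ give $V(t)-V(0)=O(h)$. For small $h_0$ it follows that $\tau=\infty$, $\xi\ge0$ and $\xi(\cV)=O(h)$.

Next, $A(V(\infty)-V(0))=h\one-\xi$, and a voltage that started at $\Delta$ cannot end higher. By \eqref{eq:inv}, $\xi(\cV)\ge nh-O(h/\lambda_2)\ge h$.

Finally,
\[
\int_0^\infty E\,dt\le\frac{cE(0)}{2k_P}+\xi(\cV)\sup_t\|w(t)\|=O(h^2).
\]
As $E$ is nonincreasing, $E(T)=O(h^2/T)$. By \eqref{eq:tail}, $x$ changes by $O(h/\sqrt T)$ after time $T$. Before time $T$, \eqref{eq:inv} and \eqref{eq:diff} give
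\[
|w_i-w_j|\le|V_i-V_j|\le|V_i(0)-V_j(0)|+O(h/\lambda_2).
\]
Integrating over $[0,T]$ proves \eqref{eq:equal}.
\end{proof}

\subsection{Moving a group of integrators}
Two kinds of event at a rest state leave $x$ unchanged.
\begin{enumerate}
\item[(a)] Adding $k_Ps\one$ to the load moves $V$ along the segment to $V+s\one$, provided that this point is in range.
\item[(b)] Suppose that the load, or the grid, is changed, and let $V'=A^{-1}(I-x)$ for the new data. If $\|V\|,\|V'\|\le\Delta/3$, the voltages converge to $V'$ within the range. Indeed, $\|V(t)-V'\|$ is nonincreasing under the dynamics with $x$ frozen.
\end{enumerate}

Consider a family of grids on $\cV$, indexed by $\epsilon\to0$, with all resistances at most $\epsilon^2$. Then $1/\lambda_2=O(\epsilon^2)$. Define
\[
y(x)=A^{-1}\big(x(\cV)e_1-x\big).
\]
By \eqref{eq:inv}, $y(x)=O(\epsilon^2)$ for bounded $x$. We say that the system is \emph{parked at} $x$ if it is in the rest state $(y(x),x,x(\cV)e_1)$.

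A nonempty set $S$ is \emph{high} on a closed segment in $\mathbb R^n$ if there are $\ell\ge1$ and $K'>0$ such that, on a fixed neighbourhood of the segment and for all small $\epsilon$,
\begin{equation}
\label{eq:high}
\begin{aligned}
|y_i-y_j|&\le K'\epsilon^{\ell+1}, && i,j\in S,\\
y_i-y_j&\ge\epsilon^{\ell-1}/K', && i\in S,\ j\notin S.
\end{aligned}
\end{equation}
It is \emph{low} if the same holds for $-y$. The set $\cV$ is always both high and low, with $\ell=1$.

Let $\Sigma$ be the slab $\{x:|x(\cV)|<D\}$. A \emph{move} is a segment in $\Sigma$ from a point $x^0$ to $x^0+t\one_S$, on which $S$ is high if $t>0$ and low if $t<0$.

\begin{lemma}
\label{lem:move}
Consider a move from $x^0$ to $x^1$, and a sequence $\epsilon\to0$ along which the system is parked at points tending to $x^0$. Then, for small $\epsilon$, finitely many steps park it at points tending to $x^1$.
\end{lemma}
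\begin{proof}
By symmetry let $x^1=x^0+t\one_S$ with $t>0$. Choose a compact neighbourhood $N\subset\Sigma$ of the segment on which \eqref{eq:high} holds, and put $h=\epsilon^\ell$. From a state parked at $x\in N$, perform a round of four steps.
\begin{enumerate}
\item Add $k_P(\Delta-\max_iy_i(x))\one$ to the load.
\item Add $h\one$. Let $\xi$ be the resulting change in $x$.
\item Subtract $k_P\Delta\one$.
\item Set the load to $(x+\xi)(\cV)e_1$.
\end{enumerate}
Steps 1 and 3 are of type (a), and Lemma~\ref{lem:step} applies to step 2. After step 3 we have $V=o(1)$, so step 4 is of type (b) and parks the system at $x+\xi$. All loads are bounded by $|x(\cV)|+k_P\Delta+o(1)$, which is less than $M$ for small $\epsilon$.

At the start of step 2, every terminal outside $S$ is at least $h/(K'\epsilon)$ below $\Delta$. Its voltage moves by at most $Kh$, so $\xi$ vanishes outside $S$. For $i,j\in S$, \eqref{eq:equal} with $T=\epsilon^{-2/3}$ gives $|\xi_i-\xi_j|=O(\epsilon^{1/3}h)$. Hence, uniformly on $N$,
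\[
\xi=s\big(\one_S+O(\epsilon^{1/3})\big),\qquad s=\frac{\xi(\cV)}{|S|}\in\Big[\frac hn,Kh\Big].
\]
Repeat the round until the sum of the numbers $s$ first reaches $t$. This sum never exceeds $t+Kh$, so the accumulated error is $O(\epsilon^{1/3})$. By induction every round starts in $N$, and the last one ends at $x^1+o(1)$.
\end{proof}

\subsection{The doubling construction}
\begin{proof}[Proof of Theorem~\ref{th:chain}]
Let $S_k=\{k,\dots,n\}$ and $m_k=x(S_k)/|S_k|$. Summing the equation $Ay=x(\cV)e_1-x$ over $S_k$ gives, for $k\ge2$,
\[
y_k-y_{k-1}=-\epsilon^{2k-2}\big(|S_k|m_k+O(\epsilon^2)\big).
\]
Thus $S_k$ is high, with $\ell=2k-1$, on every segment where $m_2,\dots,m_k$ are all negative. It is low where they are all positive.

Use the coordinates $d_1=m_1$ and $d_k=m_k-m_{k-1}$. Adding $t\one_{S_k}$ to $x$ does not change $d_j$ for $j>k$. For $k\ge2$ it increases $d_k$ by $t/(n-k+2)$. Put
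\[
a_1=D/n,\qquad a_k=a_1+\dots+a_{k-1}=2^{k-2}D/n\quad(k\ge2).
\]
Note that $\Sigma=\{|d_1|<a_1\}$.

\emph{Claim.} Let $x\in\Sigma$. Let $x'$ satisfy $|d_j(x')|<a_j$ for $j\le k$ and $d_j(x')=d_j(x)$ for $j>k$. Then finitely many moves lead from $x$ to $x'$.

For $k=1$, one move along $\one$ suffices. Let $k\ge2$ and assume the claim for $k-1$. This settles the case $d_k(x)=d_k(x')$, so by symmetry let $d_k(x)<d_k(x')$. Choose $\theta\in(0,1)$ with $d_k(x')<\theta a_k$. Let $Z\subset\Sigma$ be the compact set given by
\begin{gather*}
d_j=-\theta a_j\ \ (j<k),\qquad d_j=d_j(x)\ \ (j>k),\\
d_k(x)\le d_k\le d_k(x').
\end{gather*}
On $Z$ the means $m_1,\dots,m_{k-1}$ are negative, and so is $m_k=d_k-\theta a_k$. By compactness there is $t_0>0$ such that adding $t\one_{S_k}$, $0<t\le t_0$, is a move from every point of $Z$.

By the claim for $k-1$ we can go from $x$ to $Z$, and return to $Z$ after each such move, with no net change in $d_k,\dots,d_n$. Finitely many repetitions, the last one shortened if necessary, raise $d_k$ to $d_k(x')$. One more use of the claim for $k-1$ leads to $x'$. This proves the claim.

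Apply it with $k=n$ and $x=0$, taking $d_1(x')=0$ and $d_k(x')=\vartheta a_k$ for $k\ge2$, where $\vartheta<1$ is close to $1$. Then $x'(\cV)=0$ and
\[
x'_n=\sum_{k=1}^nd_k(x')=\vartheta\,(2^{n-1}-1)D/n.
\]
The list of moves does not depend on $\epsilon$, and the initial state is parked at $0$. By Lemma~\ref{lem:move}, some history parks the system at $x'+o(1)$. Now set the load to zero. By \eqref{eq:inv} this step is of type (b). It ends with $V=o(1)$ and $u=-x'+o(1)$.
\end{proof}

The loads do not have to be chosen by an adversary.

\begin{corollary}
\label{cor:random}
In the setting of Theorem~\ref{th:chain}, let the successive loads be independent and uniform on $[-M,M]^n$. For all sufficiently small $\epsilon$, almost surely \eqref{eq:main} holds after infinitely many of the steps.
\end{corollary}
\begin{proof}
Let $\mathcal X_\epsilon$ be the closure of the set of rest states reached by histories. By Lemma~\ref{lem:universal} below it is bounded uniformly in $\epsilon$. By Lemma~\ref{lem:settle} it is invariant under steps. We claim that, for small $\epsilon$, \eqref{eq:main} can be reached from every state of $\mathcal X_\epsilon$.

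Otherwise, take counterexamples along a sequence $\epsilon\to0$. Step to zero load, after which $|x(\cV)|\le nk_P\Delta$. By \eqref{eq:inv}, the voltages at rest differ by $O(\epsilon^2)$. If $x(\cV)<0$, raise the largest voltage to $\Delta$ by (a), apply Lemma~\ref{lem:step} with $h=\epsilon$, and repeat until $x(\cV)\ge0$. The loads used are multiples of $\one$, bounded by $k_P\Delta+o(1)$. The case $x(\cV)>0$ is symmetric. We now have $|x(\cV)|\le K\epsilon$, and can park the system by (a) and (b). Along a subsequence the parking points converge to a point of $\Sigma$. The claim in the previous proof and Lemma~\ref{lem:move} then lead to \eqref{eq:main}, a contradiction.

Fix a small $\epsilon$. Condition \eqref{eq:main} is open and steps are continuous. So every state of $\mathcal X_\epsilon$ has a neighbourhood from which a fixed set of load sequences of positive probability leads to \eqref{eq:main}. By compactness, \eqref{eq:main} is reached from every state within a bounded number of steps, with probability bounded away from zero. Hence it occurs infinitely often almost surely.
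\end{proof}

\section{Upper bounds for fixed grids}
\label{sec:fixed}
At the start of any step, $w=0$ and $c\dot V$ equals the change of load. So $E\le4nM^2/c$ throughout the step, and
\begin{equation}
\label{eq:cap}
c\|\dot V\|\le2\sqrt n\,M,\qquad\|w\|\le2\sqrt n\,M/\sqrt{ck_I}.
\end{equation}
With $J=I-c\dot V-k_PV$ it follows that, at all times,
\begin{equation}
\label{eq:J}
\cL V=\Pi J-\Pi x,\qquad\sqrt n\,\|J\|\le B,
\end{equation}
where $B=n(3M+k_P\Delta+2k_PM/\sqrt{ck_I})$. At rest we have $u=-\cL A^{-1}x-k_PA^{-1}I$, so
\begin{equation}
\label{eq:rest}
\|u\|\le\|\Pi x\|+\sqrt n\,M.
\end{equation}

Call a grid \emph{$\rho$-graded} if the resistances of any two of its lines differ by a factor of at least $\rho$. For every $\rho$, the chain of Theorem~\ref{th:chain} is $\rho$-graded when $\epsilon$ is small. The next theorem shows that, as $\rho\to\infty$, no radial or meshed topology gives a larger base.

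\begin{theorem}
\label{th:graded}
For every $\beta\in(2,3]$ there is $\rho$, depending only on $\beta$, such that $\Gamma(\cL)\le2B\beta^n$ for every $\rho$-graded grid.
\end{theorem}
\begin{proof}
Let $\rho\ge6$. Implied constants in this proof are absolute. Take the spanning tree of least total resistance, and number its lines so that $R_1>\dots>R_{n-1}$. In the forest formed by the lines $k,\dots,n-1$, removing line $k$ splits its component into two sets $P_k$ and $Q_k$. The vectors
\[
\psi_k=\one_{P_k}/|P_k|-\one_{Q_k}/|Q_k|
\]
form an orthogonal basis of $\one^\perp$, because $\psi_k$ is constant on $P_j\cup Q_j$ for $j>k$. Write $\Pi x=\sum_k\alpha_k\psi_k$ and $Y=\max_k|\alpha_k|\beta^{-k}$. We show that $Y$ cannot increase while $Y\ge B$.

Removing line $k$ splits the whole tree in two. Let $H_k$ be the part containing $P_k$. Then $\psi_j(H_k)$ is $0$ for $j>k$, is $1$ for $j=k$, and lies in $[-1,1]$ for $j<k$. If $Y\ge B$, \eqref{eq:J} gives
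\begin{equation}
\label{eq:cut}
|(\cL V)(H_k)+\alpha_k|\le B+\sum_{j=1}^{k-1}Y\beta^j\le\frac{Y\beta^k}{\beta-1}.
\end{equation}
Let $F_k$ be the current in line $k$ from $P_k$ to $Q_k$, and let $f=\max_k|F_k|\beta^{-k}$. Since $\beta/\rho\le1/2$,
\begin{equation}
\label{eq:drop}
\sum_{j\ge k}R_j|F_j|\le2R_kf\beta^k.
\end{equation}

Assign each line outside the tree to the smallest index $j$ on the tree path between its ends. Its resistance $R$ exceeds $R_j$, by minimality of the tree. By \eqref{eq:drop} its current is at most $2f\beta^jR_j/R$. By gradedness, the lines assigned to $j$ carry at most $2f\beta^j/(\rho-1)$ in total. Only lines assigned to some $j\le k$ can leave $H_k$. Thus \eqref{eq:cut} yields
\[
|F_k+\alpha_k|\le\beta^k\big(Y/(\beta-1)+O(f/\rho)\big).
\]
In particular $f\le2Y+O(f/\rho)$, so $f\le3Y$ for large $\rho$.

Suppose that $\alpha_k=Y\beta^k$. Then
\[
F_k\le-Y\beta^k\Big(\frac{\beta-2}{\beta-1}-O(1/\rho)\Big).
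\]
A tree path from $P_k$ to $Q_k$ consists of line $k$ and lines of larger index. By \eqref{eq:drop}, the voltage drop on the latter is $O(R_kY\beta^k/\rho)$. For large $\rho$, every voltage in $P_k$ is therefore below every voltage in $Q_k$. Hence $\psi_k^Tw\le0$, that is, $\dot\alpha_k\le0$. The case $\alpha_k=-Y\beta^k$ is symmetric.

Since $Y=0$ initially, $Y\le B$ along every history. So $\|\Pi x\|\le\sqrt2B\beta^n$, and \eqref{eq:rest} completes the proof.
\end{proof}

A wide spread of resistances is also necessary for exponential growth.

\begin{lemma}
\label{lem:spread}
Every grid satisfies $\Gamma(\cL)\le n^2B\lambda_n/\lambda_2$.
\end{lemma}
\begin{proof}
Let $\cL^+$ be the pseudoinverse and $W=x^T\cL^+x$. By \eqref{eq:J}, $\dot W=2k_I(\Pi w)^T(\cL^+J-\Pi V)$. Moreover,
\begin{align*}
(\Pi w)^T\Pi V&=\frac1n\sum_{i<j}(w_i-w_j)(V_i-V_j)\\
&\ge\frac4{n^2}\|\Pi w\|\,\|\Pi V\|.
\end{align*}
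To see this, note that all terms are nonnegative, keep the one with the extreme voltages, and use $\|\Pi b\|\le\frac{\sqrt n}2(\max_ib_i-\min_ib_i)$.

So $\dot W>0$ implies $\|\Pi V\|\le n^2B/(4\lambda_2)$, and then $\|\cL^+x\|\le n^2B/(2\lambda_2)$. As $W\le\lambda_n\|\cL^+x\|^2$, we conclude that $W\le\lambda_n(n^2B/(2\lambda_2))^2$ at all times. Now use $\|\Pi x\|^2\le\lambda_nW$ and \eqref{eq:rest}.
\end{proof}

\section{Arbitrary grids and line switching}
\label{sec:switch}
A \emph{secure switching} replaces the grid, at a rest state, by another grid on $\cV$, in such a way that no voltage leaves the range while the system settles. Let $\Gamma_n^{\rm sw}$ be the supremum of the final $\|u\|_\infty$ over all grids on $n$ terminals and all histories that may include secure switchings. Clearly $\Gamma(\cL)\le\Gamma_n^{\rm sw}$ for every grid.

We first show that the integrators obey the update rule of a perceptron with $0/1$ patterns. The boundedness of such rules is classical \cite{block,amaldi}. We give a direct proof, because we need continuous time and the dependence on $n$.

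\begin{lemma}
\label{lem:universal}
Along every history, with or without secure switchings, $\|x\|\le3n(n+2)^{n/2}M$.
\end{lemma}
\begin{proof}
A secure switching does not change $x$. During a step,
\[
w=\int_\Delta^\infty\big(\one_{\{i:V_i>\theta\}}-\one_{\{i:V_i<-\theta\}}\big)\,d\theta .
\]
For $S=\{i:V_i>\theta\}$, both $(\cL V)(S)$ and $V(S)$ are nonnegative. By \eqref{eq:loop} and \eqref{eq:cap},
\[
x(S)\le(I-c\dot V)(S)\le\gamma:=3nM.
\]
The sets $\{i:V_i<-\theta\}$ are symmetric. Thus $\dot x$ is a nonnegative combination of vectors $a\in\mathcal A=\{\pm\one_S:S\subseteq\cV\}$ that satisfy $a^Tx\le\gamma$.

Let $U$ range over the subspaces spanned by subsets of $\mathcal A$, and let $\pi_U$ be the orthogonal projection onto $U$. Let $g(U)$ be the least Gram determinant of a basis of $U$ taken from $\mathcal A$, with $g(\{0\})=1$. It is a positive integer. Define
\begin{align*}
r_U^2&=\gamma^2(n+2)^{\dim U}/g(U),\\
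\Phi(x)&=\max_U\big\{r_U^2+\|x-\pi_Ux\|^2\big\}.
\end{align*}
Let $U$ attain the maximum, let $a\in\mathcal A$ satisfy $a^Tx\le\gamma$, and put $a'=a-\pi_Ua$. We claim that $a'^Tx\le0$. This is clear if $a\in U$, so let $a\notin U$.

Comparing $U$ with $\{0\}$ gives $\gamma^2+\|\pi_Ux\|^2\le r_U^2$. By the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:cs}
a'^Tx\le\gamma+\|\pi_Ua\|\,\|\pi_Ux\|\le r_U\sqrt{1+\|\pi_Ua\|^2}.
\end{equation}
Now compare $U$ with $U'=U+\mathbb Ra$. Since $g(U')\le g(U)\|a'\|^2$ and $\|a\|^2\le n$,
\begin{align*}
(a'^Tx)^2&\ge\|a'\|^2(r_{U'}^2-r_U^2)\\
&\ge r_U^2(n+2-\|a'\|^2)\ge r_U^2(2+\|\pi_Ua\|^2).
\end{align*}
Together with \eqref{eq:cs}, this forces $a'^Tx<0$.

As $a'^Tx=a^T(x-\pi_Ux)$, every term that attains the maximum in $\Phi$ has a nonpositive time derivative. Hence $\Phi$ is nonincreasing along the history, and $\|x\|^2\le\Phi(x)\le\Phi(0)\le\gamma^2(n+2)^n$.
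\end{proof}

Let $\chi(m)$ be the largest absolute value of an entry of the inverse of an invertible $m\times m$ matrix with entries in $\{0,1\}$. Alon and V\~u \cite{alonvu} proved that $\chi(m)=m^{(1/2+o(1))m}$.

\begin{theorem}
\label{th:switch}
If $D>0$, then
\[
\frac{D}{2n}\,\chi(n-1)\le\Gamma_n^{\rm sw}\le4n(n+2)^{n/2}M.
\]
In particular, $\Gamma_n^{\rm sw}=n^{(1/2+o(1))n}$ for fixed terminal parameters and fixed $M>k_P\Delta$.
\end{theorem}
\begin{proof}
The upper bound follows from Lemma~\ref{lem:universal} and \eqref{eq:rest}.

For nonempty $S\subseteq\{2,\dots,n\}$, form a chain that visits first $\cV\setminus S$ and then $S$. Give the line between the two parts resistance $\epsilon^2$, and all other lines resistance $\epsilon^4$. For bounded $x$, the vector $y(x)$ varies by $O(\epsilon^4)$ within each part, and
\[
y_i-y_j=-\epsilon^2x(S)+O(\epsilon^4),\qquad i\in S,\ j\notin S.
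\]
So $S$ is high where $x(S)<0$ and low where $x(S)>0$, with $\ell=3$. By (b), switching between two such chains in a parked state is secure and parks the system at the same point. By Lemma~\ref{lem:move}, we may therefore combine moves for different sets $S$.

Put $q=\Pi x$ and $\mu=D/(2n)$, and let $|\sigma|\le\mu$. If $q(S)<\sigma$, move along $\one$ until the mean of $x$ is $-3\mu/2$. Then $x(S)\le-\mu/2$, so adding $t\one_S$ is a move for $0<t\le\mu/(4n)$. Repeating these two moves carries $q$ along $\Pi\one_S$ until $q(S)=\sigma$. The case $q(S)>\sigma$ is symmetric. Thus finitely many moves project $q$ orthogonally, within $\one^\perp$, onto the hyperplane $q(S)=\sigma$.

Take a matrix $\Theta$ attaining $\chi(n-1)$, with columns indexed by $2,\dots,n$, and suppose that $|(\Theta^{-1})_{il}|=\chi(n-1)$. Its rows are the indicators of sets $S^1,\dots,S^{n-1}$. The equations $q(S^l)=\mu$ and $q(S^j)=0$, $j\ne l$, have a unique solution $q^*\in\one^\perp$, and $|q_i^*|=\mu\chi(n-1)$.

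Cyclic projections onto the hyperplanes of a nonsingular linear system converge to its solution \cite{kaczmarz}. So finitely many moves, the last along $\one$, lead from $0$ to a point of $\one^\perp$ arbitrarily close to $q^*$. In a parked state $u=-x+O(\epsilon^2)$, which proves the lower bound.
\end{proof}

\section{Unequal voltage ranges}
\label{sec:offset}
Theorem~6 of \cite{source} assumes a common range. For a current bound independent of the resistances, this assumption cannot be dropped.

\begin{lemma}
\label{lem:offset}
Let $D>0$ and $0<\delta<\Delta$. Join two terminals with ranges $[-\Delta,\Delta]$ and $[-\Delta+\delta,\Delta+\delta]$ by a line of resistance $R$. Then $\Gamma(\cL)\to\infty$ as $R\to0$, even if the two loads are always equal.
\end{lemma}
\begin{proof}
The vector $V-\delta e_2$ obeys \eqref{eq:loop} with load $I-\delta Ae_2$. So Lemmas~\ref{lem:settle} and~\ref{lem:step}, which do not use the load bound, apply to it. Fix $h\le h_0$ with $2Kh<\min(\delta,D)$. For bounded $x$, \eqref{eq:inv} gives $V_1-V_2=O(R)$ at rest.

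If $x_1+x_2\le0$, raise both loads until $V_1=\Delta$, and then add $h\one$. Terminal 2 starts $\delta-O(R)$ below its upper limit and stays in range. So only $x_1$ changes, and it increases by an amount in $[h,Kh]$. If $x_1+x_2>0$, lower both loads until $V_2=-\Delta+\delta$, and then subtract $h\one$. Now only $x_2$ changes, and it decreases by an amount in $[h,Kh]$.

These rounds keep $|x_1+x_2|\le Kh$, so the loads are bounded by $k_P\Delta+2Kh+O(R)<M$. Any given number of rounds is possible when $R$ is small enough. Each round increases $x_1-x_2$ by at least $h$, while $u+x=-k_PV$ stays bounded.
\end{proof}

\section{Discussion and conclusions}
\label{sec:disc}
Under repeated load steps, the deadband PI controller has a sharp threshold at $M=k_P\Delta$. Up to the threshold it is a droop controller. Beyond it, the worst stationary current is at least $(2^{n-1}-1)/n$ times the excess load. The sharing guarantee of \cite{source} therefore does not extend to larger, repeatedly changing loads on all low-resistance grids, even up to an error polynomial in $n$.

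These are worst-case statements about a model without current limits. By Lemma~\ref{lem:spread}, exponential growth on a fixed grid needs an exponential spread of resistances. It also needs exponentially many steps. Indeed, the Lyapunov function of \cite{source} shows that $\|x-I\|$ is no larger at the end of a step than just after the load change, so $\|x\|$ grows by at most $2\sqrt nM$ per step. Our upper bounds assume that every step settles.

The cause of the growth is that the integrators keep their values inside the range. Suppose instead that, at rest, $x_i>0$ only if $V_i=\Delta$ and $x_i<0$ only if $V_i=-\Delta$, as with the usual projected integrators for inequality constraints. Then a terminal that maximizes $-u_i$ also maximizes $V_i$, so $I_i+u_i=(\cL V)_i\ge0$ there. With the symmetric argument, this restores $\|u\|_\infty\le\|I\|_\infty$ at every rest state.

We have determined the growth rate for widely separated resistances and for switched grids. For arbitrary fixed grids our bounds place it between $2^{(1-o(1))n}$ and $n^{(1/2+o(1))n}$, and we leave the exact rate open.

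\end{document}
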